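# Polynomial-Time Estimation Rates for Transport Maps to the Barycenter of Intrinsically Low-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for transport maps to a Wasserstein barycenter usually presuppose exact optimization. We ask which rates survive when the running time must be polynomial in the sample size $n$, the number of distributions, and the ambient dimension. We consider distributions with bounded supports of doubling dimension $k\ge5$ whose optimal potentials are $1/L$-strongly convex and have $s$-Hölder gradients, $0\le s\le1$. For fixed $L\ge2$, the minimax squared error is of order $n^{-2/k}$ for every $s$. We give one polynomial-time estimator, without tuning parameters, that attains this rate when $s=1$ and the rate $(\ln n)^{-(1+s)/(1-s)}$ when $s<1$. For every $s<1$ and every sufficiently large fixed $L$, no polynomial-time estimator has a polynomial rate unless $\mathsf{NP}=\mathsf{RP}$. Under the randomized Exponential Time Hypothesis, the exponent $(1+s)/(1-s)$ is optimal once $L$ may grow as an arbitrarily small power of $\ln n$.

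## 1 Introduction

Let $\nu_1,\dots,\nu_K$ be probability measures on $\mathbb R^p$, with positive weights $\lambda_i$ summing to one. A barycenter $\bar\nu$ is a minimizer of
$$\mu\mapsto\sum_{i=1}^K\lambda_iW_2^2(\nu_i,\mu),$$
where $W_2$ is the quadratic Wasserstein distance (Agueh & Carlier, 2011). To align populations, as in fair regression (Fukuchi, 2025), one needs the optimal maps $T_i$ from $\nu_i$ to $\bar\nu$, and these must be learned from samples.

Anonymous (2027) bounded the error of an estimator that minimizes an empirical potential over a class of $L$-Lipschitz maps. That bound assumes an exact minimizer, and the paper leaves adaptive, tractable estimators and matching lower bounds open. The difficulty is real, since computing a barycenter is NP-hard when $K$ and $p$ both vary (Altschuler & Boix-Adserà, 2022). However, that hardness result does not say whether the well-conditioned instances of statistical theory are hard.

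We answer this question for intrinsically low-dimensional data. The answer depends on the regularity of the *inverse* maps $T_i^{-1}$, which has no effect on the minimax rate.

**Our contributions** Suppose that each support lies in the unit ball and has doubling dimension $k\ge5$, with $K$ and $p$ unrestricted. Suppose also that the barycenter is certified by potentials for which $T_i$ is $L$-Lipschitz and $T_i^{-1}$ is $s$-Hölder (Def. 2).

- The minimax rate is $n^{-2/k}$ for every $s\in[0,1]$ and fixed $L\ge2$ (Thm. 1). This baseline follows from standard arguments.
- A single estimator attains $n^{-2/k}$ for $s=1$ and $(\ln n)^{-(1+s)/(1-s)}$ for $s<1$ (Thm. 2). It knows none of the model parameters, and its running time is one fixed polynomial. It also satisfies an oracle inequality when the regularity assumption fails.
- For $s<1$ and large fixed $L$, polynomial time excludes every polynomial rate unless $\mathsf{NP}=\mathsf{RP}$. If $L$ may grow slowly, the exponent of the logarithm is optimal under the randomized Exponential Time Hypothesis (Thm. 3).

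## 2 Related Work

**Estimation of transport maps and barycenters** For two measures, Hütter & Rigollet (2021) and Manole et al. (2024) obtained minimax rates for smooth maps. For barycenters, Fukuchi (2025) treats the real line and Portales et al. (2025) treat barycenters with discrete support. Li et al. (2026) treat smooth densities in fixed dimension with strongly convex potentials. The closest work is Anonymous (2027), from which we take the loss and the potential approximation error. These works do not determine what is achievable in time polynomial in both $K$ and $p$.

**Computation of barycenters** Altschuler & Boix-Adserà (2021) compute barycenters exactly, in time that contains a factor $(nK)^p$. In arbitrary dimension, Borgwardt (2022) obtains a 2-approximation and improves it by alternating linear programs with support updates. Wang & Xie (2025) obtain a $(1+\alpha)$-approximation in time polynomial in $(nK)^{1/\alpha}$ and $p$. With a fixed polynomial budget, these approximation guarantees do not tend to zero with $n$.

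**Computational lower bounds** Niles-Weed & Rigollet (2022) gave statistical-query evidence of a computational gap in the spiked transport model. Our lower bounds rest on worst-case hypotheses. They need hard instances whose optimum is robustly unique. The idea of obtaining such instances from probabilistically checkable proofs (PCPs) comes from work on stable clustering by Friggstad et al. (2019) and Paradise (2021).

## 3 Problem Formulation and Preliminaries

**Notation** Let $\mathbb B$ be the closed unit ball of $\mathbb R^p$. For tuples $x,x'\in(\mathbb R^p)^K$, put
$$\bar x=\sum_i\lambda_ix_i,\qquad d(x,x')^2=\sum_i\lambda_i\|x_i-x_i'\|^2 .$$
We write $\Pi(\nu)$ for the set of couplings of $\nu=(\nu_1,\dots,\nu_K)$, $\pi f$ for $\int f\,d\pi$, and $f^*$ for the convex conjugate.

**Problem formulation** An instance consists of $K$, $p$, rational weights, and measures $\nu_i$ on $\mathbb B$ that admit optimal maps $T_i$ to a barycenter. We observe $n\ge2$ independent samples from each $\nu_i$. The risk of an estimator is
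$$\mathcal R_n(\hat T)=\sum_i\lambda_i\,\mathbb E\int\|\hat T_i-T_i\|^2\,d\nu_i .$$

An estimator is *polynomial-time* if a randomized algorithm computes $\hat T_i(a)$ from the samples, the index $i$ and the query point $a\in\mathbb B$, in time polynomial in $n$, $K$, $p$ and the bit length of the weights. Real inputs are accessed through their binary digits. We allow draws from finite distributions with rational probabilities, which fair coins simulate with exponentially small error.

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

**Characterization by couplings** Define $\operatorname{cost}(\pi)=\frac12\int\sum_i\lambda_i\|x_i-\bar x\|^2d\pi$. For every $z$,
$$\sum_i\lambda_i\|x_i-z\|^2=\sum_i\lambda_i\|x_i-\bar x\|^2+\|\bar x-z\|^2. \tag{1}$$
This identity and the gluing lemma give two standard facts (see Agueh & Carlier, 2011). The barycenters are the laws of $\bar x$ under the minimizers of cost over $\Pi(\nu)$. Moreover, some minimizer satisfies $T_i(x_i)=\bar x$ almost surely for all $i$. In particular, $T_i$ takes values in $\mathbb B$ almost surely.

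## 4 Main Results

Fix an integer $k\ge5$ and constants $D\ge3^k$ and $H\ge2$. Constants $c,C$ may depend on $k,D,H,s$, but never on $n,K,p,L$ or the weights.

**Intrinsic dimension** We use the following form of doubling dimension.

**Definition 1.** A set is *$(D,k)$-dimensional* if, whenever $0<r\le R$, each of its $r$-separated subsets of diameter at most $R$ has at most $D(R/r)^k$ points.

Subsets of $k$-dimensional affine spaces qualify. So do compact $k$-dimensional submanifolds, for a suitable $D$. Different $\nu_i$ may lie on different such sets.

**Potentials and their approximation error** The regularity assumption is placed on dual potentials.

**Definition 2.** Let $s\in[0,1]$ and $L\ge1$. A tuple of functions $\phi_i:\mathbb R^p\to\mathbb R$ is *$(s,L)$-admissible* if:

a. $\sum_i\lambda_i\phi_i(z)\le\|z\|^2/2$ for all $z$;

b. each $\phi_i$ is $1/L$-strongly convex, so that $\nabla\phi_i^*$ is $L$-Lipschitz;

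c. when $s>0$, each $\phi_i$ is differentiable and $\|\nabla\phi_i(z)-\nabla\phi_i(z')\|\le H\|z-z'\|^s$ for $\|z-z'\|\le1$.

For such a tuple, define
$$G(x)=\sum_i\lambda_i\phi_i^*(x_i)-\tfrac12\|\bar x\|^2,\qquad A(\phi)=\min_{\pi\in\Pi(\nu)}\pi G .$$
Then $G\ge0$, and $A(\phi)$ is the potential error of $\phi$.

Let $\mathcal Q(s,L)$ be the class of instances with $(D,k)$-dimensional supports for which $A(\phi)=0$ for some $(s,L)$-admissible $\phi$. By Lem. 1 below, such an instance has a unique barycenter and $T_i=\nabla\phi_i^*$. Condition (c) therefore concerns the inverse maps, and it is void for $s=0$.

**Rates with and without a time constraint** For $s<1$, write
$$\gamma=\frac{1+s}{1-s}.$$

**Theorem 1.** *For every $s\in[0,1]$ and $L\ge2$,*
$$c\,n^{-2/k}\le\inf_{\hat T}\sup_{\mathcal Q(s,L)}\mathcal R_n(\hat T)\le CL^2n^{-2/k}.$$

**Theorem 2.** *There is a polynomial-time estimator, depending on none of $k,D,H,s,L$, with the following property. Take any instance with $(D,k)$-dimensional supports and any $(s,L)$-admissible $\phi$.*

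1. *If $s=1$ and $\ln n\ge CL$, then*
$$\mathcal R_n(\hat T)\le C\big(LA(\phi)+L^2n^{-2/k}\big).$$
2. *If $s<1$, then*
$$\mathcal R_n(\hat T)\le C\Big(LA(\phi)+L^2n^{-2/k}+\Big(\frac L{\ln n}\Big)^{\gamma}\Big).$$

**Theorem 3.** *There is an absolute constant $L_0$ such that the following hold for every $s\in[0,1)$ and $\eta>0$.*

1. *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator has risk $O(n^{-\eta})$ uniformly over $\mathcal Q(s,L_0)$.*
2. *Under rETH, no polynomial-time estimator has risk at most $(\ln n)^{-\gamma-\eta}$ uniformly over $\mathcal Q(s,(\ln n)^\eta)$ for all large $n$. This remains true for instances with $K=p\le(\ln n)^{1+\eta}$.*

We note three consequences.

1. Fix $L\ge L_0$ and assume $\mathsf{NP}\ne\mathsf{RP}$. Then the minimax rate over $\mathcal Q(s,L)$ is attainable in polynomial time **if and only if $s=1$**.
2. On the class in Thm. 3(2), our estimator has risk $O((\ln n)^{-\gamma+\gamma\eta})$. The upper and lower exponents meet as $\eta\to0$.
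3. With no assumption on the inverse maps, the exponent is $\gamma=1$. It increases continuously to infinity as $s\to1$.

**Remark 1.** Anonymous (2027) requires equality in Def. 2(a), whereas barycenter duality requires only the inequality. Thm. 2 covers both cases. Our hard instances are atomic and are shown to satisfy only the inequality, so Thm. 3 makes no claim about the subclass with equality everywhere. Uniformity in $K$ and $p$ is essential, because exact computation is polynomial when either is fixed.

## 5 Estimator and Analysis

The estimator repeatedly solves a fixed-support barycenter problem on a random support drawn around its current solution.

**Discretization.** Truncate each sample toward zero to a dyadic point within distance $1/(4n)$. In group $i$, select a maximal $1/n$-separated subset $S_i$ of these points, and move every sample to a nearest point of $S_i$. Let $\mu_i$ be the resulting empirical measure. Each sample moves by at most $2/n$.

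**Refinement.** Start from a coupling $\pi\in\Pi(\mu)$ with at most $nK$ atoms, given by the north-west corner rule. Repeat the following steps $\lceil2\log_2n\rceil$ times.

1. Draw a finite set $Z\subset\mathbb R^p$ by applying Lem. 3 below to $\mathcal C=\operatorname{supp}\pi$.
2. Minimize $\frac12\sum_i\lambda_iW_2^2(\mu_i,\mu')$ over measures $\mu'$ on $Z$. This is a linear program with $\tilde O(n^3K^3)$ variables.
3. For each $z\in Z$, couple the $K$ conditional laws given $z$ by the north-west corner rule. Among the elements of $\Pi(\mu)$ supported on the resulting tuples, let the new $\pi$ be a vertex of least cost. It has at most $nK$ atoms.

**Evaluation.** To compute $\hat T_i(a)$, replace a uniformly chosen sample of group $i$ by $a$ and run the procedure above. Output $\mathbb E_\pi[\bar x\mid x_i=a']$, where $a'\in S_i$ is the point to which $a$ was moved.

Only the support of $\pi$ passes from one round to the next, so bit lengths do not accumulate. The total time is polynomial.

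**Overview of the analysis** A coupling with small potential error has support close to that of an optimal coupling. The random set $Z$ approximates the mean of every tuple, with squared error smaller than the tuple's squared distance from the current support by a factor of order $\ln n$. For $s=1$, these two facts give a contraction down to the sampling error. For $s<1$, they give a contraction down to $(\ln n)^{-\gamma}$.

### 5.1 Stability

Fix an $(s,L)$-admissible $\phi$ and write $F_i=\nabla\phi_i^*$.

**Lemma 1.** *For every tuple $x$,*
$$\sum_i\lambda_i\|\bar x-F_i(x_i)\|^2\le2L\,G(x). \tag{2}$$
*For any measures $\mu_i$ on $\mathbb B$,*
$$\min_{\pi\in\Pi(\mu)}\pi G\le2A(\phi)+L\sum_i\lambda_iW_2^2(\mu_i,\nu_i). \tag{3}$$

Inequality (2) is a pointwise form of the stability bound of Anonymous (2027) and of the variance inequality of Chewi et al. (2020). The next lemma is the only place where the upper bound uses condition (c). Put
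$$\delta_\beta=2H(2H/\beta)^\gamma\quad(s<1),\qquad\delta_\beta=0\quad(s=1).$$

**Lemma 2.** *Let $\beta\ge1$, with $\beta\ge2H$ if $s=1$. For all $\pi,\pi'\in\Pi(\mu)$,*
$$\int d(x',\operatorname{supp}\pi)^2\,d\pi'(x')\le12\beta L(\pi G+\pi'G)+4\beta\delta_\beta .$$

Both lemmas are proved in Appendix A.

### 5.2 Random Supports

**Lemma 3.** *There is a randomized polynomial-time algorithm that takes the weights, rational sets $S_i\subset\mathbb B$ of at most $n$ points, and a nonempty set $\mathcal C\subset\prod_iS_i$ of at most $nK$ tuples. It outputs a nonempty set $Z$ of $\tilde O(n^2K^2)$ rational points.*

*Suppose the $S_i$ are $(D',k)$-dimensional. There is $c_0=c_0(D',k)>0$ such that, if $\tau:=c_0\ln n\ge1$, then with probability at least $1-n^{-3}$,*
$$\operatorname{dist}(\bar x,Z)^2\le\frac{d(x,\mathcal C)^2+n^{-2}}{\tau}\qquad\text{for all }x\in\prod_iS_i .$$

The proof, in Appendix B, combines Maurey's sampling argument (Pisier, 1981) with chaining, as in entropy bounds for convex hulls (Dudley, 1987). Appendix C deduces Thms. 1 and 2.

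### 5.3 Hardness

A *$\Lambda$-system* consists of $V$ Boolean variables and $M$ checks. Each check is a circuit with between $1$ and $\Lambda$ binary NAND gates. Each variable is read by at most $\Lambda M/V$ checks. Let $\operatorname{viol}(w)$ be the fraction of checks that reject an assignment $w$, and let $d_H$ denote relative Hamming distance.

- The system is *stable* if some $w^*$ has $\operatorname{viol}(w^*)=0$ and $\operatorname{viol}(w)\ge d_H(w,w^*)/\Lambda$ for all $w$.
- The system is *far from satisfiable* if $\operatorname{viol}(w)\ge1/\Lambda$ for all $w$.

**Lemma 4.** *There are polynomial-time reductions from 3-CNF formulas with $N$ clauses to $\Lambda$-systems that send uniquely satisfiable formulas to stable systems, and unsatisfiable formulas to systems far from satisfiable. Either of the following can be arranged:*

1. *$\Lambda$ is an absolute constant;*
2. *for any fixed $\epsilon>0$ and all large $N$, we have $\Lambda\le N^\epsilon$ and $V,M\le N^{1+\epsilon}$.*

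Part 1 is due to Paradise (2021). Its polynomial blow-up would lose the exponent $\gamma$, so we prove part 2 in Appendix D.

**Lemma 5.** *Fix a rational $s\in[0,1)$. From a $\Lambda$-system one can construct, in polynomial time, weights and uniform two-point measures on $\mathbb B$ with $K=p\le1+V+\Lambda M$, and a number $h\ge(3K)^{-\gamma/2}/8$. If the system is stable, then:*

1. *the instance belongs to $\mathcal Q(s,C_1\Lambda^5)$, where $C_1$ is an absolute constant;*
2. *$K$ queries to an estimator with risk at most $h^2/(100\Lambda^2)$ yield, with probability at least $3/4$, an assignment $w$ with $\operatorname{viol}(w)<1/\Lambda$.*

The exponent $\gamma$ arises from a balance of scales. The barycenter has atoms of norm $h$. The inverse maps vary by about $h\sqrt K$ over distances of about $h/\sqrt K$. Hölder continuity permits this when $h^2\lesssim K^{-\gamma}$. Appendix E proves the lemma, and Appendix F deduces Thm. 3.

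## 6 Conclusion

For bounded, intrinsically low-dimensional data with strongly convex optimal potentials, Lipschitz inverse maps permit minimax estimation in a fixed polynomial time. Under standard complexity hypotheses, any smaller Hölder exponent destroys polynomial rates. We identified the resulting logarithmic exponent when $L$ may grow slowly. Its optimality for fixed $L$ remains open, and would follow from a version of Lem. 4 with both constant $\Lambda$ and almost linear size. Our constants are large, and we make no claim of practical efficiency.

## A Stability Analysis

Put $\Delta_i(z,a)=\phi_i(z)+\phi_i^*(a)-\langle a,z\rangle$. As a function of $z$, it is $1/L$-strongly convex with minimum zero at $F_i(a)$. Together with Def. 2(a), this gives
$$\Delta_i(z,a)\ge\frac{\|z-F_i(a)\|^2}{2L},\qquad\sum_i\lambda_i\Delta_i(z,x_i)\le G(x)+\tfrac12\|z-\bar x\|^2. \tag{4}$$

**Proof of Lem. 1.** Taking $z=\bar x$ in (4) proves (2).

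For (3), let the law of $X$ attain $A(\phi)$. By gluing, choose $X_i'=X_i+\xi_i$ with law $\mu_i$ and $\mathbb E\|\xi_i\|^2=W_2^2(\mu_i,\nu_i)$. Smoothness of $\phi_i^*$ and convexity of the squared norm give
$$G(X')\le G(X)+\sum_i\lambda_i\Big(\langle F_i(X_i)-\bar X,\xi_i\rangle+\frac L2\|\xi_i\|^2\Big)\le2G(X)+L\sum_i\lambda_i\|\xi_i\|^2 .$$
The last step uses Young's inequality and (2). Take expectations. ∎

**Proof of Lem. 2.** We first show that, for $a,a'\in\mathbb B$ and every $z$,
$$\|a-a'\|^2\le4\beta\big(\Delta_i(z,a)+\Delta_i(z,a')+\delta_\beta\big). \tag{5}$$
For $s=0$, this holds because $4\beta\delta_\beta\ge4$.

For $s>0$, put $\xi=(a-a')/(2\beta)$, so that $\|\xi\|\le1$. Adding $\Delta_i(z+\xi,a)\ge0$ and $\Delta_i(z-\xi,a')\ge0$ yields
$$2\beta\|\xi\|^2\le\Delta_i(z,a)+\Delta_i(z,a')+\phi_i(z+\xi)+\phi_i(z-\xi)-2\phi_i(z).$$
By Def. 2(c), the second difference is at most $2H\|\xi\|^{1+s}$. As in Nesterov (2015), we use the bound $2Hr^{1+s}\le\beta r^2+\delta_\beta$. For $s<1$, it follows by separating the cases $r^{1-s}\ge2H/\beta$ and $r^{1-s}<2H/\beta$. For $s=1$, it follows from $\beta\ge2H$. This proves (5).

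Now draw $I$ with law $\lambda$. Given $I$, glue $X\sim\pi$ and $X'\sim\pi'$ so that $X_I=X_I'$. Each of $X$ and $X'$ is, on its own, independent of $I$. Comparing both means with $F_I(X_I)$ and applying (2) gives
$$\mathbb E\|\bar X-\bar X'\|^2\le4L(\pi G+\pi'G).$$
Apply (5) with $z=\bar X$, average over $i$, and use (4). We obtain
$$\mathbb E\,d(X,X')^2\le4\beta\big((1+2L)(\pi G+\pi'G)+\delta_\beta\big).$$
Since $L\ge1$ and $X\in\operatorname{supp}\pi$, the lemma follows. ∎

## B Analysis of the Random Support

**Proof of Lem. 3.** *Construction.* Consider all triples $(y,R,t)$ in which $y\in\mathcal C$, $R$ is a power of two in $(1/(2n),2]$, and $t=4^m\le\ln n$ for an integer $m\ge0$.

Fix a triple. For integers $u,l\ge0$, let $N_i(u,l)$ be a greedily chosen maximal $2^{-l}R$-separated subset of
$$\{a\in S_i:\|a-y_i\|\le2^uR\}.$$
A *level-$l$ guess for $i$* is generated as follows. Draw $u\ge0$ with probability $2^{-u-1}$, capping it at the first value for which $2^uR\ge2$. Then draw a uniform point of $N_i(u,l)$. A level-$(-1)$ guess is the point $y_i$.

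For $0\le l\le m$, put $t_l=2^{-l}t$ and draw independent indices $I_{l,1},\dots,I_{l,t_l}$ with law $\lambda$. For each index $I_{l,j}$, draw independent guesses $g_{l,j}$ and $g'_{l,j}$ at levels $l$ and $l-1$. Form
$$z=\bar y+\sum_{l=0}^m\frac1{t_l}\sum_{j=1}^{t_l}(g_{l,j}-g'_{l,j}). \tag{6}$$
The set $Z$ consists of the points $\bar y$ for $y\in\mathcal C$, together with $\lceil2n(K+3)\ln n\rceil$ independent copies of (6) for each triple. Its size and the running time are as claimed.

*One target tuple.* Fix $x\in\prod_iS_i$. Take $y\in\mathcal C$ nearest to $x$, and the least allowed $R\ge d(x,y)$. Then
$$R^2\le4d(x,\mathcal C)^2+n^{-2}.$$
Let $u_i\ge0$ be the least integer with $\|x_i-y_i\|\le2^{u_i}R$. We have $u_i\le\|x_i-y_i\|/R$, and therefore $\sum_i\lambda_iu_i\le1$.

Let $q_{i,l}$ be a point of $N_i(u_i,l)$ nearest to $x_i$, and put $q_{i,-1}=y_i$. Then $\|q_{i,l}-x_i\|\le2^{-l}R$ for $l\ge0$. Call a level-$l$ guess for $i$ *correct* if it equals $q_{i,l}$. With $\kappa=\ln(2^{k+1}D')$, Def. 1 shows that a guess at level $l\ge0$ is correct with probability at least
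$$\frac{2^{-u_i-1}}{D'2^{k(u_i+l+1)}}\ge e^{-\kappa(u_i+l+1)}.$$
Given the indices, all guesses are therefore correct with probability at least $e^{-\Xi}$, where
$$\Xi=2\kappa\sum_{l,j}(u_{I_{l,j}}+l+1),\qquad\mathbb E\,\Xi\le2\kappa t\sum_{l\ge0}2^{-l}(l+2)=12\kappa t .$$

Let $z^\circ$ be the value of (6) with correct guesses. It depends only on the indices. By telescoping, its mean is $\sum_i\lambda_iq_{i,m}$, which is within $R/\sqrt t$ of $\bar x$. For every $l\ge0$,
$$\sum_i\lambda_i\|q_{i,l}-q_{i,l-1}\|^2\le9\cdot4^{-l}R^2.$$
Independence of the indices now gives
$$\mathbb E\|z^\circ-\bar x\|^2\le\frac{R^2}t+\sum_{l=0}^m\frac{9\cdot4^{-l}R^2}{t_l}\le\frac{19R^2}t .$$
By Markov's inequality, with probability at least $1/2$ we have both $\Xi\le48\kappa t$ and $\|z^\circ-\bar x\|^2\le76R^2/t$. Hence
$$\mathbb P\big(\|z-\bar x\|^2\le76R^2/t\big)\ge\tfrac12e^{-48\kappa t}. \tag{7}$$

*All tuples.* Put $c_0=1/(304\cdot192\kappa)$. Let $t$ be the largest power of four with $48\kappa t\le\ln n$. Since $\tau\ge1$, this value is allowed, and $t\ge304\tau$. The probability in (7) is at least $1/(2n)$. Thus all copies fail for the fixed $x$ with probability at most $n^{-K-3}$. A union bound over at most $n^K$ tuples finishes the proof. ∎

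## C Proofs of the Estimation Rates

**Proof of Thm. 2.** *Dimension of the discretization.* The sets $S_i$ are $(3^kD,k)$-dimensional. Since they are $1/n$-separated, it suffices to check Def. 1 for $r\ge1/n$. An $r$-separated subset of diameter at most $R$ then comes from original samples that are $r/2$-separated and have diameter at most $3R/2$.

Take $\tau=c_0\ln n$ from Lem. 3 and put $\beta=\tau/(12L)$. If $s=1$, the assumption $\ln n\ge CL$ ensures $\beta\ge2H$. If $s<1$ and $\beta<1$, the asserted bound is trivial, because the risk is at most $4$. We may therefore assume that Lems. 2 and 3 apply.

*Contraction.* With probability at least $1-1/n$, the conclusion of Lem. 3 holds in every round. Call this event success.

Let $\pi^*$ minimize cost over $\Pi(\mu)$, and put $g^*=\pi^*G$. On $\Pi(\mu)$, the functions $\operatorname{cost}(\pi)$ and $\pi G$ differ by a constant, so $\pi^*$ also minimizes $\pi G$.

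Send each tuple of $\pi^*$ to a point of $Z$ nearest to its mean. By (1), the value of the linear program in step 2 is at most
$$\operatorname{cost}(\pi^*)+\tfrac12\int\operatorname{dist}(\bar x,Z)^2d\pi^*.$$
Again by (1), the coupling produced in step 3 costs no more than this value. Let $g$ and $g^+$ be the values of $\pi G$ before and after a round. On success, Lems. 2 and 3 give
$$g^+\le g^*+\frac{12\beta L(g+g^*)+4\beta\delta_\beta+n^{-2}}{2\tau}\le\frac g2+\frac{3g^*}2+\frac{\delta_\beta}{6L}+\frac1{2n^2}.$$
Initially $g\le g^*+1/2$, since all costs lie in $[0,1/2]$. The final coupling therefore satisfies
$$\pi G\le3g^*+\frac{\delta_\beta}{3L}+\frac2{n^2}. \tag{8}$$

*Sampling error.* Suppose a measure on $\mathbb B$ has a support with $r$-covering numbers at most $D(2/r)^k$ for $r\le2$, where $k>4$. Its empirical measure then has expected squared $W_2$ error at most $Cn^{-2/k}$ (Weed & Bach, 2019, after rescaling). Def. 1 gives this covering bound, and discretization moves samples by at most $2/n$. By (3),
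$$\mathbb Eg^*\le2A(\phi)+CLn^{-2/k}. \tag{9}$$

*Evaluation.* Let the query $a\sim\nu_i$ be independent of the data. After the replacement, the data have their original law. The replaced position is uniform and independent of the modified data and of the refinement. Given those data and $\pi$, the moved query $a'$ therefore has law $\mu_i$. Jensen's inequality and (2) yield
$$\sum_i\lambda_i\mathbb E\big[\|\hat T_i(a)-F_i(a')\|^2;\text{success}\big]\le2L\,\mathbb E[\pi G;\text{success}].$$
We also have $\|F_i(a')-F_i(a)\|\le2L/n$. Integrating (2) against an optimal coupling of $\nu$ with $T_i(x_i)=\bar x$ gives
$$\sum_i\lambda_i\int\|F_i-T_i\|^2d\nu_i\le2LA(\phi).$$
The squared error is at most $4$ on failure. Consequently,
$$\mathcal R_n(\hat T)\le6L\,\mathbb E[\pi G;\text{success}]+\frac{12L^2}{n^2}+6LA(\phi)+\frac4n. \tag{10}$$
Insert (8) and (9). For $s<1$ we have $\delta_\beta\le C(L/\ln n)^\gamma$, and for $s=1$ we have $\delta_\beta=0$. ∎

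**Proof of Thm. 1.** For the upper bound, use $\pi^*$ in place of the refined coupling. Then (9) and (10) apply with $A(\phi)=0$.

For the lower bound we adapt the bump construction of Hütter & Rigollet (2021). Take $K=2$, equal weights and $p=k$. Let $\bar\nu$ be uniform on $[0,k^{-1/2}]^k$. Divide this cube into $\lceil(4n)^{1/k}\rceil^k$ cells, with side $r$ and lower corners $z_j$. Fix a nonzero smooth function $f$, compactly supported in $(0,1)^k$, with $\|\nabla^2f\|\le1/2$. For signs $\sigma_j$, put
$$\phi_{1,2}(z)=\tfrac12\|z\|^2\pm\sum_j\sigma_jr^2f\big((z-z_j)/r\big),\qquad\nu_i=\nabla\phi_i\sharp\bar\nu .$$
These potentials are $(s,2)$-admissible for every $s$. The function $G$ vanishes on the tuples $(\nabla\phi_1(z),\nabla\phi_2(z))$, so the instance lies in $\mathcal Q(s,L)$.

Each $\nabla\phi_i$ maps every cell onto itself. A given cell therefore contains no sample with probability at least $1/2$. On this event, the law of the data does not depend on that cell's sign. By scaling, the two possible maps $T_1$ on the cell have mean squared difference $cr^2$. Under either sign, the density of $\nu_1$ is at least $(2/3)^k$ times that of $\bar\nu$. Averaging over the signs and summing over the cells gives risk at least $c'r^2\ge c''n^{-2/k}$. ∎

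## D Stable Systems of Almost Linear Size

**Proof of Lem. 4(1).** Paradise (2021) proves that every NP relation has a smooth and strong canonical PCP with logarithmic randomness and a constant number of queries. Explicitly:

- every proof bit is queried with the same probability;
- each witness has one canonical proof, which is always accepted;
- every string is rejected with probability at least a constant times its relative distance from the canonical proofs, this distance being $1$ when there are none.

Apply this to 3-SAT, with one check for each random string. ∎

For part 2 we follow the algebraic PCP constructions of Babai et al. (1991), Polishchuk & Spielman (1994) and Ben-Sasson & Sudan (2008), keeping every auxiliary value unique. We use two known facts.

**Routing** (Beneš, 1965). Every permutation of a grid $\Gamma^m$ is a composition of $2m-1$ permutations, each of which changes only one coordinate. The factors can be found in polynomial time.

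**Tensor testing** (Ben-Sasson & Sudan, 2006; in this form, Viderman, 2015). Let $\mathcal K$ be a linear code of relative distance at least $1/2$, and let $m\ge3$. The relative distance of a word from $\mathcal K^{\otimes m}$ is at most $C_m$ times the average relative distance of its restrictions to axis-parallel hyperplanes from $\mathcal K^{\otimes(m-1)}$. By iteration, it is at most $C_m'$ times the fraction of axis-parallel planes on which the word is not in $\mathcal K^{\otimes2}$.

**Proof of Lem. 4(2).** Fix $m\ge3$; implicit constants may depend on $m$. Choose a multiple $b$ of three with $3N\le b^m=O(N)$, and a prime $q\in[10mb,20mb]$. Let $\Gamma=\{0,\dots,b-1\}\subset\mathbb F_q$.

*Local equations.* Repeat literals so that every clause has exactly three. Place the $3N$ literal occurrences at distinct points of $\Gamma^m$, with each clause on one axis-parallel line. Let $\varpi$ be a permutation that cycles through the occurrences of each variable and fixes the unused points. Factor it as $\varpi_1\circ\dots\circ\varpi_{2m-1}$ by routing.

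Consider tables $f_0,\dots,f_{2m-1}:\Gamma^m\to\mathbb F_q$, subject to the following conditions at every $x$:

- $f_0(x)$ is Boolean, and is zero if $x$ is unused;
- the clause containing $x$, if there is one, is satisfied by $f_0$;
- $f_r(x)=f_{r-1}(\varpi_rx)$ for $1\le r\le2m-1$, and $f_{2m-1}(x)=f_0(x)$.

Solutions correspond bijectively to satisfying assignments of the variables that occur in the formula. Write $x^{j\to a}$ for $x$ with its $j$th coordinate replaced by $a$. The conditions at $x$ are $O(1)$ equations of degree at most three in the values $f_r(x^{j\to a})$, where $j\le m$ and $a\in\Gamma$.

*Polynomial identities.* Extend the tables, and the coefficients of these equations as functions of $x$, to polynomials of individual degree less than $b$. The left side of the $l$th equation becomes a polynomial $P_l(x)$ of individual degree less than $4b$.

Let $\zeta(t)=\prod_{a\in\Gamma}(t-a)$. Successive division by $\zeta(x_1),\dots,\zeta(x_m)$ shows that $P_l$ vanishes on $\Gamma^m$ if and only if
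$$P_l(x)=\sum_{j=1}^m\zeta(x_j)Q_{l,j}(x), \tag{11}$$
where $Q_{l,j}$ has degree less than $b$ in each of $x_1,\dots,x_{j-1}$ and less than $4b$ in each other variable.

This representation is unique. If the right side is zero, comparing degrees in $x_1$ gives $Q_{l,1}=0$. Comparing degrees in $x_2$ then gives $Q_{l,2}=0$, and so on.

*The system.* Its variables are the bits of tables for all $f_r$ and $Q_{l,j}$ on $\mathbb F_q^m$. There is one check for each $x\in\mathbb F_q^m$. It reads all tables on the axis-parallel planes through $x$. It verifies that the entries encode field elements, that the restrictions have the prescribed degrees, and that (11) holds at $x$.

Thus $M=O(N)$ and $V=O(N\log N)$. Each bit is read by $O(q^2)$ checks. With its coefficients hard-wired, each check has a circuit of size $O(q^5)$. We obtain a $\Lambda$-system with $\Lambda=C_m''q^5$, where $C''_m$ is taken sufficiently large. A satisfying assignment gives tables that pass every check.

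*Soundness.* Suppose $e=\operatorname{viol}(w)<1/\Lambda$. Invalid encodings occupy at most a fraction $e$ of each table; interpret them as zero. Apply tensor testing to the Reed–Solomon code of degree less than $4b$. Each table is within relative distance $O(e)$ of a polynomial of individual degree less than $4b$.

Call $x$ *clean* if its check passes and all entries read by that check agree with these polynomials. The fraction of points that are not clean is $O(q^2e)<1/2$. By the Schwartz–Zippel lemma, a polynomial of individual degree less than $5b$ that vanishes at all clean points is zero.

Apply this first to the coefficients that a prescribed degree bound in $x_j$ requires to vanish. These are polynomials in the other variables, and they vanish at clean points. Hence all prescribed degree bounds hold globally. Apply it next to the difference of the two sides of (11). Hence (11) holds identically, and the formula is satisfiable.

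An unsatisfiable formula therefore gives a system far from satisfiable. If the satisfying assignment is unique, the decoded polynomials are its uniquely determined tables $w^*$. Then $d_H(w,w^*)=O(e)$, which is at most $\Lambda e$. For $e\ge1/\Lambda$, the inequality $d_H(w,w^*)\le\Lambda e$ is trivial. So the system is stable. Finally, choose $m>5/\epsilon$. ∎

## E From Stable Systems to Barycenters

**Proof of Lem. 5.** *A quadratic energy.* Let $N_g\in[M,\Lambda M]$ be the total number of gates. Introduce an index $v$ for every variable, one for every gate, and a reference index $0$. Give these indices weights $1/(3V)$, $1/(3N_g)$ and $1/3$, respectively. Then $K=1+V+N_g$, and every weight is at least $1/(3K)$.

A sign vector $\sigma\in\{\pm1\}^K$ encodes bits $w_v=(1+\sigma_0\sigma_v)/2$. To a gate $g$ with inputs $a,b$, assign the penalty
$$w_aw_b+(1-w_g)(3-2w_a-2w_b).$$
It is zero if $w_g=\operatorname{NAND}(w_a,w_b)$ and at least one otherwise. To each output gate, also assign the penalty $1-w_g$. Let $\mathcal E(\sigma)$ be the sum of all penalties divided by $M$.

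Using $\sigma_0^2=1$, write each penalty as a quadratic form in at most four signs with bounded coefficients. This gives a symmetric rational matrix $J$ with $\mathcal E(\sigma)=\sigma^\top J\sigma$. The reference index appears in at most $2\Lambda M$ penalties, a variable in at most $\Lambda^2M/V$, and a gate in at most $\Lambda+1$. Hence, for an absolute integer $C_0\ge1$,
$$|\xi^\top J\xi|\le C_0\Lambda^2\sum_v\lambda_v\xi_v^2\qquad(\xi\in\mathbb R^K).$$

*The measures.* Put $Q=\operatorname{diag}(\lambda)-J/(2C_0\Lambda^2)$. Then
$$\tfrac12\operatorname{diag}(\lambda)\preceq Q\preceq\tfrac32\operatorname{diag}(\lambda).$$
Let $Q=U^\top U$ be its Cholesky factorization. The entries of $U$ are signed square roots of rationals of polynomial length, so their digits are computable in polynomial time.

Let $h$ be the power of two with $(3K)^{-\gamma/2}/8<h\le(3K)^{-\gamma/2}/4$. Define
$$a_v=hUe_v/\lambda_v,\qquad\nu_v=\tfrac12(\delta_{a_v}+\delta_{-a_v}).$$
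We have $0<\|a_v\|\le h\sqrt{3/(2\lambda_v)}\le1$. The tuple $x_v=\sigma_va_v$ has mean $\bar x=hU\sigma$, and
$$\theta:=h^2-\|\bar x\|^2=\frac{h^2\mathcal E(\sigma)}{2C_0\Lambda^2}\ge0. \tag{12}$$
This construction does not use a solution of the system.

*Growth of the energy.* Now suppose the system is stable. Let $\sigma^*$ encode $w^*$ and its correct gate values, with $\sigma_0^*=1$. Put $z^*=hU\sigma^*$, so that $\|z^*\|=h$.

Take $\sigma$ with $\sigma_0=1$, and let $\rho$ be the total weight of the indices at which $\sigma\ne\sigma^*$. Let $e\le\mathcal E(\sigma)$ be the fraction of checks that contain a nonzero penalty. Every rejecting check contains one. By stability, at most a fraction $\Lambda e$ of the variables are wrong.

A gate can be wrong only if its check contains a nonzero penalty or reads a wrong variable. There are at most $(1+\Lambda^2)eM$ such checks, so at most a fraction $2\Lambda^3e$ of the gates are wrong. Therefore $\rho\le\Lambda^3\mathcal E(\sigma)$. With $\alpha=1/(40C_0\Lambda^5)$, equation (12) gives
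$$\theta\ge20\alpha\rho h^2. \tag{13}$$

*The potentials.* Put $y_v=\sigma_v^*a_v-\alpha z^*$, and define the even functions
$$\phi_v(z)=\frac\alpha2\|z\|^2+\max_{|t|\le1}\Big\{t\langle y_v,z\rangle+\frac{\lambda_v\|y_v\|^2}2(1-t^2)\Big\}-\frac{(1-\alpha)h^2}2 .$$
They are $\alpha$-strongly convex, which is Def. 2(b) with $L=40C_0\Lambda^5$.

To verify Def. 2(a), write $y(t)=\sum_v\lambda_vt_vy_v$ for $t\in[-1,1]^K$. Maximizing over $z$ first gives
$$\sup_z\Big\{\sum_v\lambda_v\phi_v(z)-\frac{\|z\|^2}2\Big\}=\max_t\Big\{\frac{\|y(t)\|^2}{2(1-\alpha)}+\sum_v\frac{\lambda_v^2\|y_v\|^2}2(1-t_v^2)\Big\}-\frac{(1-\alpha)h^2}2 .$$
The expression maximized on the right is convex in each $t_v$ separately, so its maximum is attained at a vertex. It therefore suffices to prove that $\|y(t)\|\le(1-\alpha)h$ at every vertex.

By symmetry, assume $t_0=1$. Put $\sigma_v=t_v\sigma_v^*$ and use the notation above. Then
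$$y(t)=\bar x-\alpha(1-2\rho)z^*.$$
The upper bound on $Q$ gives $\|\bar x-z^*\|^2\le6\rho h^2$. Hence
$$\langle\bar x,z^*\rangle=h^2-\tfrac\theta2-\tfrac12\|\bar x-z^*\|^2\ge h^2-\tfrac\theta2-3\rho h^2 .$$
Since also $\langle\bar x,z^*\rangle\le h^2$, we get $(1-2\rho)\langle\bar x,z^*\rangle\ge h^2-\theta/2-5\rho h^2$. Expanding the square and using (13) and $\alpha\le1/2$ yields
$$\|y(t)\|^2\le(1-\alpha)^2h^2-(1-\alpha)\theta+10\alpha\rho h^2\le(1-\alpha)^2h^2 .$$
This proves Def. 2(a).

*Hölder continuity.* If $y_v=0$, then $\phi_v$ is quadratic. Otherwise the maximizing $t$ in its definition is the projection of $\langle y_v,z\rangle/(\lambda_v\|y_v\|^2)$ onto $[-1,1]$, and $\nabla\phi_v(z)=\alpha z+ty_v$. Moreover, $\|y_v\|\le2h\sqrt{3K}$. For $r=\|z-z'\|\le1$, we obtain
$$\begin{aligned}\|\nabla\phi_v(z)-\nabla\phi_v(z')\|&\le\alpha r+\min\{3Kr,\,4h\sqrt{3K}\}\\&\le\alpha r+r^s(4h)^{1-s}(3K)^{(1+s)/2}\le2r^s .\end{aligned}$$
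The last step is the choice of $h$. This proves Def. 2(c).

*Optimality.* At $z=z^*$, choosing $t=1$ in every $\phi_v$ already gives the weighted sum $h^2/2$. By Def. 2(a), all these choices are maximizers. Thus
$$\sum_v\lambda_v\phi_v(\pm z^*)=h^2/2,\qquad\nabla\phi_v(\pm z^*)=\pm\sigma_v^*a_v .$$
By Fenchel's equality, $G$ vanishes on the two tuples $\pm(\sigma_v^*a_v)_v$. Their uniform mixture belongs to $\Pi(\nu)$, so $A(\phi)=0$. This proves part 1 with $C_1=40C_0$, and shows that $T_v(a_v)=\sigma_v^*z^*$.

*Decoding.* Query $\hat z_v=\hat T_v(a_v)$ for every $v$. Each $a_v$ has mass $1/2$. By Markov's inequality, with probability at least $3/4$,
$$\sum_v\lambda_v\|\hat z_v-\sigma_v^*z^*\|^2\le\frac{8h^2}{100\Lambda^2}.$$
On this event, the indices with error at least $h/2$ have total weight less than $1/(3\Lambda^2)$. They exclude the reference index and include fewer than $V/\Lambda^2$ variables.

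Two vectors within $h/2$ of $z^*$ have positive inner product. For every other variable $v$, the sign of $\langle\hat z_v,\hat z_0\rangle$ is therefore $\sigma_v^*$. The assignment read from these signs differs from $w^*$ in fewer than $V/\Lambda^2$ variables. It violates fewer than $M/\Lambda$ checks, which proves part 2. ∎

## F Proof of the Computational Lower Bounds

**Proof of Thm. 3.** The classes $\mathcal Q(s,L)$ shrink as $s$ increases and grow with $L$. Choose a rational $s'\in[s,1)$ whose exponent $\gamma'$ is less than $\gamma+\eta/2$.

Given a formula, apply Lem. 4 and then Lem. 5 with exponent $s'$. Simulate $n$ samples from each measure and run the estimator, stopping it at its time bound. Accept if the decoded assignment $w$ has $\operatorname{viol}(w)<1/\Lambda$.

An unsatisfiable formula is never accepted. A uniquely satisfiable formula is accepted with probability at least $3/4$, provided that
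$$\mathcal R_n(\hat T)\le\frac{(3K)^{-\gamma'}}{6400\Lambda^2}. \tag{14}$$

*Part 1.* Use Lem. 4(1), and put $L_0=C_1\Lambda^5$. Here $K$ is polynomial in $N$. A risk bound $O(n^{-\eta})$ gives (14) with $n$ polynomial in $N$. We could then distinguish uniquely satisfiable formulas from unsatisfiable ones in randomized polynomial time with one-sided error. By Valiant & Vazirani (1986), this implies $\mathsf{NP}=\mathsf{RP}$.

*Part 2.* Use Lem. 4(2), so that $K=p\le3N^{1+2\epsilon}$ and $L=O(N^{5\epsilon})$. Take $\ln n\asymp N^{1-\epsilon}$, where $\epsilon>0$ is small enough that
$$(1-\epsilon)(\gamma+\eta)>\gamma'(1+2\epsilon)+2\epsilon,\qquad(1-\epsilon)\eta>5\epsilon,\qquad(1-\epsilon)(1+\eta)>1+2\epsilon .$$
For large $N$, the last two inequalities give $L\le(\ln n)^\eta$ and $K\le(\ln n)^{1+\eta}$. The first shows that the assumed risk bound implies (14). Formulas with $N$ clauses and at most one satisfying assignment could thus be decided in time $2^{O(N^{1-\epsilon})}$.

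For every $\delta>0$, the sparsification lemma (Impagliazzo et al., 2001) writes a 3-CNF formula on $N'$ variables as an equivalent disjunction of at most $2^{\delta N'}$ 3-CNF formulas. These have the same variables and $O_\delta(N')$ clauses, and are found in time $2^{\delta N'}\operatorname{poly}(N')$. If the original formula has at most one satisfying assignment, so does each of them.

Unique 3-SAT would therefore have randomized algorithms running in time $O(2^{\delta N'})$ for every $\delta>0$. By Calabro et al. (2008), the same would hold for 3-SAT. This contradicts rETH. ∎
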